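\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Proof of Event-Triggered Cooperative Robust Practical Output Regulation for Linear Minimum-Phase Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Liu and Huang on event-triggered cooperative robust practical output regulation. The followers are linear, single-input single-output and minimum phase, with a common relative degree, positive high-frequency gains and parameters in a compact set. The leader is neutrally stable and is the root of a spanning tree of the digraph. The original proof imports the stability of the unsampled closed loop from a two-stage high-gain design. We first prove this stability directly, by one estimate on an eigenvector. We then show that the original control law and triggering mechanism solve the problem whenever the feedback gain $K$ and the observer gain $h$ satisfy $K>\kappa$ and $h>\kappa K$ for a suitable constant $\kappa$. The original statement leaves the dependence of the threshold for $h$ on $K$ implicit. An example shows that this dependence cannot be removed and, in general, cannot be less than linear.
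\end{abstract}

\noindent\emph{Key words:} Cooperative output regulation, event-triggered control, high-gain observer, linear multi-agent systems.

\section{Introduction}

An event-triggered controller refreshes its data only when the sampling error reaches a threshold. Its analysis usually has two parts, as in \cite{Tabuada}: one shows that the unsampled loop is stable enough to tolerate the sampling error, and one excludes the Zeno behavior, that is, an accumulation of sampling instants. For uncertain linear minimum-phase multi-agent systems, an unsampled regulator was constructed by Su and Huang \cite{SuHuang}. They combined a distributed internal model with high-gain state feedback, and then replaced the unmeasured derivatives by the states of a high-gain observer. Liu and Huang \cite{LiuHuang} made this regulator event-triggered and showed that it achieves any prescribed tracking accuracy. Their proof takes the stability of the unsampled loop from \cite{SuHuang}, and that is where most of the difficulty lies. Later, reference \cite{QianLiu} treated an unknown exosystem by a Lyapunov argument, for relative degree one and an undirected graph among the followers. Reference \cite{XuLiuLin} studied a plant driven by parallel actuators, again by transforming the system, stabilizing it by state feedback, and adding an observer.

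In this paper, we prove the main theorem of \cite{LiuHuang}, including the stability result on which it rests. We keep its setting: single-input single-output minimum-phase followers with a common relative degree and positive high-frequency gains, compact uncertainty of any size, a neutrally stable leader, and a digraph with a spanning tree rooted at the leader. We also keep its control law, its triggering mechanism and all of its triggering constants. The idea is that an eigenvector of the unsampled loop whose eigenvalue lies in the closed right half-plane is determined by its tracking error $e$, and that
\[
\|e\|\le C\Big(\frac1K+\frac Kh\Big)\|e\|,
\]
where $K\ge1$ is the feedback gain, $h\ge1$ is the observer gain and $C$ is a constant. So no such eigenvector exists when $K$ and $h/K$ are large.

Compared with the route through \cite{SuHuang,LiuHuang}, the proof has three features. First, both gains are handled in one step. There is no intermediate state feedback design, no change of coordinates beyond subtracting the steady state, and no Lyapunov function except the one that defines the triggering constants. Second, the zero dynamics, the internal model, the observer and the network are all estimated by the same elementary resolvent bound. Third, the admissible gains come out in the form $K>\kappa$, $h>\kappa K$. The theorem in \cite{LiuHuang} is worded with thresholds $K>K^*$ and $h>h^*$. We prove it with $h^*=\kappa K$, and Section \ref{sec:ex} shows that it fails if $h^*$ is required to be independent of $K$.

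Several ingredients are known. The analysis of high-gain loops around minimum-phase plants through transfer functions and pole locations is classical; see, e.g., \cite{Hoagg,Logemann}. The scaling of the observer is the usual one \cite{Esfandiari}. Lemma \ref{lem:graph} is a standard fact, proved by the diagonal dominance argument of \cite{Taussky}; for unit gains it is contained in \cite{HuHong}. The final Lyapunov estimate, with one step repaired, and the principle of the Zeno argument are those of \cite{LiuHuang}. What we add is the proof of Lemma \ref{lem:main} and the resulting linear condition on the gains.

As for notation, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\col(\cdot)$ stacks its arguments, and $\mathbf e^{t}$ is the exponential function. A matrix is Hurwitz if its eigenvalues have negative real parts, and a polynomial is Hurwitz if its roots do. The first and last unit vectors of $\mathbb R^r$ are $\iota_1$ and $\iota_r$. Statements of \cite{LiuHuang} are numbered as in its arXiv version.

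\section{Problem formulation and preliminaries}

For $i=1,\dots,N$, follower $i$ is the system
\begin{equation}\label{plant}
\begin{aligned}
\dot z_i&=A_{1i}z_i+A_{2i}\xi_{1i}+E_{0i}v,\\
\dot\xi_{ji}&=\xi_{(j+1)i},\qquad j=1,\dots,r-1,\\
\dot\xi_{ri}&=A_{3i}z_i+\sum_{j=1}^r c_{ji}\xi_{ji}+E_{ri}v+b_iu_i,\qquad y_i=\xi_{1i},
\end{aligned}
\end{equation}
where $r\ge1$, $z_i\in\mathbb R^{n_i-r}$, and $\xi_{ji},u_i,y_i$ are scalars. The leader is $\dot v=Sv$, $y_0=Fv$, and the tracking errors are $e_i=y_i-y_0$. The matrix $S$ is known. All other coefficients are continuous functions of an unknown parameter $w$ in a compact set $\mathbb W$, which covers the affine dependence used in \cite{LiuHuang}. We assume $b_i(w)>0$ on $\mathbb W$, and we usually omit the argument $w$.

The network is a digraph on the nodes $0,1,\dots,N$, node $0$ being the leader. Put $a_{ij}=1$ if there is an edge from $j$ to $i\ne j$, and $a_{ij}=0$ otherwise. Follower $i$ measures
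\[
e_{vi}=\sum_{j=0}^N a_{ij}(y_i-y_j).
\]
With $e=\col(e_1,\dots,e_N)$ and $e_v=\col(e_{v1},\dots,e_{vN})$, we have $e_v=He$, where $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\neq j$.

\begin{Problem}\label{prob}
Given $\mathbb W$, a compact set $\mathbb V$ and $\epsilon>0$, find for each follower an event-triggered controller driven by $e_{vi}$ such that, for every $w\in\mathbb W$, every leader trajectory in $\mathbb V$ and every initial state,
\begin{description}
\item[a)] the closed-loop solution is defined and bounded on $[0,\infty)$;
\item[b)] $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$.
\end{description}
\end{Problem}

We work under the three assumptions of \cite{LiuHuang}.

\begin{Assumption}\label{A1}
The eigenvalues of $S$ are semisimple and lie on the imaginary axis.
\end{Assumption}
\begin{Assumption}\label{A2}
$A_{1i}(w)$ is Hurwitz for every $i$ and every $w\in\mathbb W$.
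\end{Assumption}
\begin{Assumption}\label{A3}
Every follower can be reached from node $0$ by a directed path.
\end{Assumption}

\section{The existing result}

This section recalls the design of \cite{SuHuang,LiuHuang} and derives the closed-loop equations. No stability result is taken from those papers.

Let $s^l+\alpha_{l-1}s^{l-1}+\dots+\alpha_0$ be the minimal polynomial of $S$. Let $\Phi$ be its companion matrix, with last row $-[\alpha_0,\dots,\alpha_{l-1}]$, and let $\Gamma=[1,0,\dots,0]$. Fix a controllable pair $(M,Q)$ with $M\in\mathbb R^{l\times l}$ Hurwitz and $Q\in\mathbb R^{l}$. Since $M$ and $\Phi$ have disjoint spectra, $(M,Q)$ is controllable and $(\Gamma,\Phi)$ is observable, the equation $T\Phi-MT=Q\Gamma$ has a unique solution, and this solution is nonsingular \cite{deSouza,Nikiforov}. Put $\Psi=\Gamma T^{-1}$.

Fix real Hurwitz polynomials
\[
f(s)=s^{r-1}+\gamma_{r-2}s^{r-2}+\dots+\gamma_0,\qquad
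g(s)=s^r+\delta_{r-1}s^{r-1}+\dots+\delta_0,
\]
and let $\Omega=[\gamma_0,\dots,\gamma_{r-2},1]$. For $r=1$ this means $f=\Omega=1$. Let $J$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere, and let
\[
B_o(h)=\col(h\delta_{r-1},h^2\delta_{r-2},\dots,h^r\delta_0),\qquad A_o(h)=J-B_o(h)\iota_1^T .
\]
The characteristic polynomial of $A_o(1)$ is $g$, and
\begin{equation}\label{scale}
A_o(h)=hDA_o(1)D^{-1},\qquad D=\diag(h^{1-r},\dots,h^{-1},1).
\end{equation}
Thus $A_o(h)$ is Hurwitz for all $h>0$.

Follower $i$ has triggering instants $0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$ its control law is
\begin{equation}\label{law}
\begin{aligned}
u_i(t)&=\Psi\eta_i(t_k^i)-K\Omega\zeta_i(t_k^i),\\
\dot\eta_i(t)&=M\eta_i(t)+Qu_i(t),\\
\dot\zeta_i(t)&=A_o(h)\zeta_i(t)+B_o(h)e_{vi}(t_k^i).
\end{aligned}
\end{equation}
The sampled signal is $v_{ci}=\col(\eta_i,\zeta_i,e_{vi})$. Its sampling error is $\tilde v_{ci}(t)=v_{ci}(t_k^i)-v_{ci}(t)$, with components $\tilde\eta_i,\tilde\zeta_i,\tilde e_{vi}$.

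We next subtract the steady state. Since $S$ and $A_{1i}$ have disjoint spectra, there is a unique $\Pi_i$ with $\Pi_iS=A_{1i}\Pi_i+A_{2i}F+E_{0i}$. Define
\[
U_i=b_i^{-1}\Big(FS^r-A_{3i}\Pi_i-\sum_{j=1}^rc_{ji}FS^{j-1}-E_{ri}\Big),\qquad
\Upsilon_i=\col(U_i,U_iS,\dots,U_iS^{l-1}).
\]
These matrices are continuous in $w$. From $\Upsilon_iS=\Phi\Upsilon_i$ and $\Gamma\Upsilon_i=U_i$ we get $T\Upsilon_iS=MT\Upsilon_i+QU_i$ and $\Psi T\Upsilon_i=U_i$. Hence the variables
\[
\bar z_i=z_i-\Pi_iv,\qquad \bar\xi_{ji}=\xi_{ji}-FS^{j-1}v,\qquad \bar\eta_i=\eta_i-T\Upsilon_iv,\qquad \mu_i=u_i-U_iv
\]
satisfy $\bar\xi_{1i}=e_i$ and
\begin{equation}\label{loop}
\begin{aligned}
\dot{\bar z}_i&=A_{1i}\bar z_i+A_{2i}e_i,\qquad \dot{\bar\xi}_{ji}=\bar\xi_{(j+1)i}\quad(j<r),\\
\dot{\bar\xi}_{ri}&=A_{3i}\bar z_i+\sum_{j=1}^rc_{ji}\bar\xi_{ji}+b_i\mu_i,\\
\dot{\bar\eta}_i&=M\bar\eta_i+Q\mu_i,\qquad
\dot\zeta_i=A_o(h)\zeta_i+B_o(h)(e_{vi}+\tilde e_{vi}),\\
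\mu_i&=\Psi\bar\eta_i-K\Omega\zeta_i+d_i,\qquad d_i:=\Psi\tilde\eta_i-K\Omega\tilde\zeta_i .
\end{aligned}
\end{equation}
Let $x$ collect all the $\bar z_i,\bar\xi_{ji},\bar\eta_i,\zeta_i$. Then \eqref{loop} reads
\[
\dot x=A_c(w)x+f_c,
\]
where $A_c(w)$ is the matrix of \eqref{loop} without sampling errors, and the nonzero blocks of $f_c$ are $b_id_i$, $Qd_i$ and $B_o(h)\tilde e_{vi}$.

The triggering mechanism is defined when $A_c(w)$ is Hurwitz for all $w\in\mathbb W$. In that case
\begin{equation}\label{lyap}
A_c(w)^TP(w)+P(w)A_c(w)=-2I
\end{equation}
has a unique solution, which is positive definite and continuous in $w$. Let $\lambda_m>0$ and $\lambda_M$ be the smallest and the largest eigenvalue attained by $P(w)$ on $\mathbb W$. Let $\lambda_2$ be the maximum of $\|H\|^2$ over the digraphs satisfying Assumption \ref{A3}, and let $\bar b=\max_{i,w}b_i(w)$. With the block norms evaluated, the remaining constants of \cite{LiuHuang} are
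\begin{gather*}
\lambda_1=\lambda_M^2,\qquad \bar\lambda_2=\max\{1,\lambda_2\},\qquad \lambda_3=\|B_o(h)\|^2,\\
\lambda_4=(\bar b^2+\|Q\|^2)\|\Psi\|^2,\qquad \lambda_5=(\bar b^2+\|Q\|^2)K^2\|\Omega\|^2,\\
\bar\lambda_M=\max\{\lambda_3,\lambda_4,\lambda_5\},\qquad \lambda_0=N\lambda_1\bar\lambda_M .
\end{gather*}
Take any $\sigma\in(0,1)$, $\beta>0$ and $\alpha\in(0,\lambda)$, where $\lambda=(1-\sigma)/\lambda_M$, and put
\[
\bar\sigma=\frac{\sigma}{\lambda_1\bar\lambda_M\bar\lambda_2},\qquad \delta=\frac{\lambda\lambda_m}{\lambda_0}\epsilon^2 .
\]
With $\inf\emptyset=\infty$, the triggering mechanism is
\begin{equation}\label{trig}
t_{k+1}^i=\inf\Big\{t>t_k^i:\ \|v_{ci}(t_k^i)-v_{ci}(t)\|^2\ge\bar\sigma\big(\|\zeta_i(t)\|^2+e_{vi}^2(t)\big)+\beta\mathbf e^{-\alpha t}+\delta\Big\}.
\end{equation}

Theorem 4.1 of \cite{LiuHuang} states that \eqref{law} and \eqref{trig} solve Problem \ref{prob} once $K$ and $h$ exceed suitable thresholds $K^*$ and $h^*$.

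\begin{Remark}
The threshold $h^*$ must be understood as chosen after $K$, as is made explicit for a related design in \cite[Lemma 2]{XuLiuLin}. Otherwise \eqref{lyap} need not have a positive definite solution, and the triggering mechanism is not defined; see Section \ref{sec:ex}.
\end{Remark}

\section{Main result}

We begin with two elementary lemmas.

\begin{Lemma}\label{lem:res}
For every compact set $\mathcal A$ of complex Hurwitz matrices there is a constant $C$ such that
\[
\|(sI-\tau A)^{-1}\|\le\frac{C}{|s|+\tau}\qquad\text{for all } A\in\mathcal A,\ \tau>0,\ \re s\ge0 .
\]
\end{Lemma}

\begin{proof}
On the compact set where $A\in\mathcal A$, $\tau\ge0$, $\re s\ge0$ and $|s|+\tau=1$, the matrix $sI-\tau A$ is invertible, so its inverse is bounded. The general case follows by homogeneity in $(s,\tau)$.
\end{proof}

\begin{Lemma}\label{lem:graph}
Let $B=\diag(b_1,\dots,b_N)$. Under Assumption \ref{A3}, $-BH$ is Hurwitz.
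\end{Lemma}

\begin{proof}
Suppose $-BHq=sq$ with $\re s\ge0$, and put $q_0=0$. If $i\ge1$ maximizes $|q_i|$, then
\[
\sum_{j=0}^Na_{ij}|q_i|\le|(H_{ii}+s/b_i)q_i|=\Big|\sum_{j=0}^Na_{ij}q_j\Big|\le\sum_{j=0}^Na_{ij}|q_j| .
\]
So every $j$ with $a_{ij}=1$ is also a maximizer. Following a path from $0$ to $i$ backwards, we find that $0$ is a maximizer. Hence $q=0$.
\end{proof}

The next lemma replaces the appeal to \cite{SuHuang}.

\begin{Lemma}\label{lem:main}
Under Assumptions \ref{A1}--\ref{A3}, there is $\kappa_0\ge1$ such that $A_c(w)$ is Hurwitz for all $w\in\mathbb W$, $K>\kappa_0$ and $h>\kappa_0K$.
\end{Lemma}

\begin{proof}
Let $K,h\ge1$, and let $A_c(w)x=sx$ with $x$ complex and $\re s\ge0$. Put $\rho=1+|s|$. The constants in $O(\cdot)$ below do not depend on $s,K,h,w$ or $x$.

The components of $x$ satisfy \eqref{loop} with $d/dt$ replaced by $s$ and with no sampling errors. Thus $\bar\xi_{ji}=s^{j-1}e_i$, $\mu_i=\Psi\bar\eta_i-K\Omega\zeta_i$, and
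\begin{gather}
\bar z_i=(sI-A_{1i})^{-1}A_{2i}e_i,\qquad \zeta_i=(sI-A_o(h))^{-1}B_o(h)e_{vi},\label{eig1}\\
s^re_i-b_i\mu_i=A_{3i}\bar z_i+\sum_{j=1}^rc_{ji}s^{j-1}e_i,\qquad \bar\eta_i=(sI-M)^{-1}Q\mu_i.\label{eig2}
\end{gather}
These formulas show that $e=0$ implies $x=0$. So it suffices to prove $e=0$.

\emph{The plant.} Lemma \ref{lem:res} with $\tau=1$ gives $\bar z_i=O(\|e\|)$. By \eqref{eig2}, $s^re_i-b_i\mu_i=O(\rho^{r-1}\|e\|)$. Since $b_i$ is bounded away from zero, $\mu_i=O(\rho^r\|e\|)$, and the same lemma gives $\bar\eta_i=O(\rho^{r-1}\|e\|)$. Substituting $\mu_i=\Psi\bar\eta_i-K\Omega\zeta_i$ and $s^r=sf(s)+O(\rho^{r-1})$, we obtain
\begin{equation}\label{plantest}
sf(s)e_i+Kb_i\Omega\zeta_i=O(\rho^{r-1}\|e\|).
\end{equation}

\emph{The observer.} The vector $p=\col(1,s,\dots,s^{r-1})$ satisfies $\Omega p=f(s)$ and $(sI-A_o(h))p=B_o(h)+s^r\iota_r$. By \eqref{scale} and $D^{-1}\iota_r=\iota_r$,
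\[
(sI-A_o(h))^{-1}B_o(h)=p-s^rD\,(sI-hA_o(1))^{-1}\iota_r .
\]
Since $\|D\|\le1$, Lemma \ref{lem:res} with $\tau=h$ and \eqref{eig1} give
\begin{equation}\label{obsest}
\Omega\zeta_i=f(s)e_{vi}+O(\rho^r\|e\|/h).
\end{equation}

\emph{The network.} Lemma \ref{lem:res}, applied with $\tau=1$ to each of the $r-1$ roots of $f$, gives $1/f(s)=O(\rho^{1-r})$. Inserting \eqref{obsest} in \eqref{plantest} and dividing by $f(s)$, we get
\[
(sI+KBH)e=O\big((1+K\rho/h)\|e\|\big).
\]
By Lemma \ref{lem:graph}, we may apply Lemma \ref{lem:res} with $\tau=K$ to the compact set $\{-B(w)H:w\in\mathbb W\}$. Since $|s|+K\ge\max\{K,\rho\}$, this yields
\[
\|e\|\le C\,\frac{1+K\rho/h}{|s|+K}\,\|e\|\le C\Big(\frac1K+\frac Kh\Big)\|e\|,
\]
with $C$ independent of $s,K,h,w,x$. Let $\kappa_0=\max\{1,2C\}$. For $K>\kappa_0$ and $h>\kappa_0K$ the last factor is less than $1$, so $e=0$.
\end{proof}

We can now prove the theorem of Liu and Huang, with $K^*=\kappa$ and $h^*=\kappa K$.

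\begin{Theorem}\label{thm}
Under Assumptions \ref{A1}--\ref{A3}, there is $\kappa\ge1$ such that the following holds for all $K>\kappa$ and $h>\kappa K$. The triggering mechanism \eqref{trig} is well defined, and for every compact $\mathbb V$, every $\epsilon>0$ and all $\sigma\in(0,1)$, $\beta>0$, $\alpha\in(0,\lambda)$, the control law \eqref{law} with \eqref{trig} solves Problem \ref{prob}. Moreover, the inter-event times of each follower have a positive lower bound, uniformly in $w\in\mathbb W$, in leader trajectories in $\mathbb V$, and in initial states in any bounded set.
\end{Theorem}

\begin{proof}
Since $g$ is Hurwitz, $\delta_{r-1}>0$. Choose $\kappa\ge\kappa_0$ with
\[
\kappa^2\delta_{r-1}^2\ge(\bar b^2+\|Q\|^2)(\|\Psi\|^2+\|\Omega\|^2),
\]
and let $K>\kappa$, $h>\kappa K$. By Lemma \ref{lem:main}, \eqref{trig} is well defined. Also $\lambda_4+\lambda_5\le h^2\delta_{r-1}^2\le\lambda_3$. The Cauchy--Schwarz inequality gives $d_i^2\le(\|\Psi\|^2+K^2\|\Omega\|^2)(\|\tilde\eta_i\|^2+\|\tilde\zeta_i\|^2)$, and therefore
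\begin{equation}\label{fc}
\|f_c\|^2=\sum_{i=1}^N\big((b_i^2+\|Q\|^2)d_i^2+\lambda_3\tilde e_{vi}^2\big)\le\bar\lambda_M\sum_{i=1}^N\|\tilde v_{ci}\|^2 .
\end{equation}

Between triggering instants the closed loop is a linear equation with constant forcing. At an instant of follower $i$, the error $\tilde v_{ci}$ restarts from zero, while the threshold is at least $\delta$. So the solution can be continued from one instant to the next. It is continuous and piecewise $C^1$ on a maximal interval $[0,T_M)$, and $T_M<\infty$ is possible only if some follower triggers infinitely often before $T_M$.

On $[0,T_M)$, \eqref{trig} and $e_v=He$ give
\[
\sum_{i=1}^N\|\tilde v_{ci}\|^2\le\bar\sigma\bar\lambda_2\|x\|^2+N(\beta\mathbf e^{-\alpha t}+\delta).
\]
Let $V=x^TP(w)x$. By \eqref{lyap} and \eqref{fc}, between triggering instants,
\[
\dot V=-2\|x\|^2+2x^TPf_c\le-\|x\|^2+\lambda_1\|f_c\|^2\le-\lambda V+\lambda_0(\beta\mathbf e^{-\alpha t}+\delta).
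\]
Since $\alpha<\lambda$ and $\lambda_0\delta/\lambda=\lambda_m\epsilon^2$, integration gives
\begin{equation}\label{bound}
\|e(t)\|^2\le\|x(t)\|^2\le\frac1{\lambda_m}\Big(V(0)+\frac{\lambda_0\beta}{\lambda-\alpha}\Big)\mathbf e^{-\alpha t}+\epsilon^2,\qquad 0\le t<T_M .
\end{equation}

As $v$ is bounded, so are the states of \eqref{plant} and \eqref{law} on $[0,T_M)$. The held samples are past values of $v_{ci}$, so they are bounded too, and hence so are the derivatives of all states. Thus every $v_{ci}$ is Lipschitz on $[0,T_M)$, with a constant $L>0$ that can be chosen uniformly in the sense of the theorem. By \eqref{trig}, two consecutive instants of follower $i$ satisfy
\[
\sqrt\delta\le\|v_{ci}(t_k^i)-v_{ci}(t_{k+1}^i)\|\le L(t_{k+1}^i-t_k^i).
\]
So the inter-event times are at least $\sqrt\delta/L$, and $T_M=\infty$. Property a) follows, and \eqref{bound} gives property b).
\end{proof}

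\begin{Remark}
The bound \eqref{fc} is inequality (26) of \cite{LiuHuang}. The derivation given there omits the cross terms between $\tilde\eta$ and $\tilde\zeta$. The condition $\lambda_4+\lambda_5\le\lambda_3$ absorbs them, so none of the triggering constants has to be changed.
\end{Remark}

\section{Example}\label{sec:ex}

The following example shows that the threshold for $h$ has to grow with $K$. Take one follower $\ddot y_1=u_1$ joined to a constant leader, so that $N=1$, $r=2$, $H=1$ and $S=0$. There is no uncertainty and no $z$-subsystem; adding a decoupled equation $\dot z_1=-z_1$ would not affect the conclusion. Choose $M=-1$ and $Q=1$, which give $\Psi=1$, and choose $f(s)=s+1$ and $g(s)=s^2+s+1$. Then
\[
A_c=\begin{bmatrix}
0&1&0&0&0\\
0&0&1&-K&-K\\
0&0&0&-K&-K\\
h&0&0&-h&1\\
h^2&0&0&-h^2&0
\end{bmatrix},
\]
and its characteristic polynomial is
\[
s^5+hs^4+h^2s^3+K(h+h^2)s^2+K(h+2h^2)s+Kh^2 .
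\]
The second Hurwitz determinant of this polynomial is $h^3-K(h+h^2)$, which is negative whenever $0<h\le K$. For such gains $A_c$ is not Hurwitz, and \eqref{lyap} has no positive definite solution.

Every region $\{K>K^*,\ h>h^*\}$ with constant thresholds contains points with $h=K$. So the theorem cannot hold with $h^*$ independent of $K$. In this example any valid threshold satisfies $h^*(K)\ge K$, so the linear growth in Theorem \ref{thm} is the best possible in general, up to the value of $\kappa$.

\section{Conclusion}

We have reproved the event-triggered regulation theorem of \cite{LiuHuang} under its own assumptions, for the same control law and triggering mechanism. One eigenvector estimate replaces the two-stage stability analysis on which the original proof depends. It shows that large values of $K$ and $h/K$ suffice, and the example shows that $h$ must in general grow at least linearly with $K$. The constant $\kappa$ comes from a compactness argument, and we have not tried to optimize it.

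\end{document}
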